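\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Speed Thresholds for the Response Time of Packet-Based Coflows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A packet-based coflow is a set of packets that completes when its last member has crossed the network. Jahanjou, Kantor and Rajaraman approximated the total weighted completion time of such coflows within a constant factor and asked about total weighted response time. We study this objective offline, on arbitrary networks, when the algorithm's links are slightly faster than those of the optimum.

We show that the speed required is governed by link capacity and not by network size. If all capacities exceed a suitable multiple of $\epsilon^{-2}\log(2/\epsilon)$, then speed $1+\epsilon$ admits a randomized $O(1/\epsilon)$-approximation, in polynomial time for fixed $\epsilon$, whether or not paths are given. Conversely, there is an $\eta>0$ such that, for every odd $c$, approximation within $N^{\eta/c}$ at speed $1+\eta/c$ is NP-hard on instances of size $N$ with capacities $c$ and given paths. Extra capacity cannot replace speed: with given paths, the problem stays polynomially hard when capacities are multiplied by any constant.

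The algorithm rests on a rounding theorem for multicommodity flows over time. For large $u$, a fractional schedule of load at most $u$ becomes a packet schedule with speed $1+1/u$ and $O(\sqrt{u\log u})$ additional capacity, in which no packet arrives later than the trajectory selected for it. These bounds are independent of the network, the path lengths and the time horizon.
\end{abstract}

\section{Introduction}\label{sec:intro}
A distributed computation often cannot proceed until every packet of some transfer has arrived. The \emph{coflow} abstraction \cite{CS} captures this by giving a set of flows a single completion time. Jahanjou, Kantor and Rajaraman \cite{JKR} gave constant-factor approximations for the total weighted completion time of packet-based coflows in general networks. They left open the objective that users experience, the \emph{response time} from release to completion.

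Response time is much less forgiving. Consider a unit-capacity edge that carries a long burst of urgent one-hop packets from time $t$ on. A long-haul packet that reaches the edge at time $t-1$ crosses for free. If it arrives at time $t$, then either it waits for the burst or the burst waits for it. A good schedule may thread packets of many time scales through one another's gaps, and a one-step rounding error can be very costly.

The usual remedy is to give the algorithm faster resources \cite{KP}. The strongest guarantee of this kind is a constant ratio at speed $1+\epsilon$ for every $\epsilon>0$. We show that, for packets, such a guarantee depends on how many packets a link can hold at once. We first fix the model, then state the results and review earlier work.

\subsection{Models and Notation}\label{sec:model}
The network is a directed graph $G=(V,E)$, possibly with parallel edges, with integer capacities $c(e)\ge1$. Each of the $n$ packets $f$ has a source, a different destination and an integer release time. Either a simple path is given for each packet, or the algorithm chooses the paths.

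\subsubsection*{Schedules}
In a schedule of \emph{speed} $s$, crossing an edge occupies a half-open time interval of length $1/s$. At most $c(e)$ packets may be on $e$ at any moment, and packets may wait at nodes without restriction. A schedule of speed $s$ also yields one of any higher speed.

The packets are partitioned into coflows $F_i$ with weights $\omega_i$. Let $r_i$ be the latest release time in $F_i$, and let $C_i$ be the time at which its last packet arrives. The cost of a schedule is
\[
\sum_i \omega_i\,(C_i-r_i).
\]
We write $\OPT$ for the minimum cost at speed $1$, and $N$ for the size of the instance. At speed $1$, rounding all starting times down preserves feasibility, so the optimum uses integer times. With unit capacities, this is the packet model of \cite{JKR}.

\subsubsection*{Fractional schedules}
A \emph{trajectory} $\gamma$ of a packet is an admissible simple path $e_1,\dots,e_h$ together with integers $t_1<\dots<t_h$, where $t_1$ is at least the release time. It \emph{visits} the \emph{slots} $(e_j,t_j)$, and its \emph{window} is $[t_1,t_h+1)$. A \emph{fractional schedule} $x$ gives each packet an explicit probability distribution $(x_\gamma)$ over trajectories. The \emph{load} $x(e,t)$ is the expected number of visits to $(e,t)$.

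\subsection{Our Results and Techniques}\label{sec:results}
All results are offline, and Table~\ref{tbl:results} summarizes them.

\begin{itemize}
\item For all large $u$, we round any fractional schedule of load at most $u$ using speed $1+1/u$ and $O(\sqrt{u\log u})$ extra capacity. Each packet stays inside the window of its selected trajectory, and selection probabilities grow by a factor of only $1+o(1)$ (Theorem~\ref{thm:round}).
\item If all capacities are at least $c_0(\epsilon)=O(\epsilon^{-2}\log(2/\epsilon))$, we obtain cost at most $(7/\epsilon)\OPT$ with speed $1+\epsilon$ and no extra capacity. For single-packet coflows, the expected cost is at most $(1+\epsilon)\OPT+2\sum_i\omega_i$. The algorithms are randomized and polynomial for fixed $\epsilon$ (Theorem~\ref{thm:resp}).
\item For given paths, we prove polynomial hardness of approximation at speed $1+\Omega(1/c)$ when all capacities equal an odd number $c$. For every constant $\kappa$, we also prove it at some speed above $1$ when the algorithm has capacity $\kappa$ and the optimum has capacity $1$ (Theorem~\ref{thm:hard}).
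\end{itemize}

Thus, for networks whose capacities are at least a large constant $c$, the speed at which constant-factor approximation becomes possible lies between
\[
1+\Omega(1/c)\qquad\text{and}\qquad 1+O\big(\sqrt{\log c/c}\big),
\]
where the lower bound is for given paths and assumes $\mathbf{NP}\not\subseteq\mathbf{BPP}$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Capacity of $\OPT$ & Our capacity & Speed & Paths & Result\\
\hline
$\ge c_0(\epsilon)$ & same & $1+\epsilon$ & either & $7/\epsilon$-approximation\\
odd $c$ & same & $1+\eta/c$ & given & $N^{\eta/c}$ is NP-hard\\
$1$ & $\kappa$ & $1+\delta(\kappa)$ & given & $N^{\delta(\kappa)}$ is NP-hard\\
\hline
\end{tabular}
\caption{Total weighted response time of packet-based coflows.}\label{tbl:results}
\end{table}

The obstacle in rounding is that random delays move packets out of the gaps that the fractional solution found for them. We therefore delay a packet only where it takes part in an overload. Overloads are grouped into a hierarchy of \emph{jams}, and the members of a jam are rescheduled within a time block that grows with its level. Packets with short windows cannot be moved that far. The local lemma excludes jams made up only of such packets, and a gap in the scale of lengths limits the harm they do in other jams.

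The hardness proof has two parts. A \emph{filter} makes many packets fall behind unless a coloring problem is solved. A \emph{trap} then sends packets that are behind on different time scales to the same edge at the same time.

\subsection{Previous Work}\label{sec:prev}
\subsubsection*{Coflows}
Chowdhury et al.\ \cite{CKPYY} improved the completion-time guarantees for fluid coflows in general networks and also raised the question of response time. Response time has been studied for concurrent open shops \cite{KL} and, with extra resources, for flows on a switch \cite{JRS} and in reconfigurable networks \cite{DM}. These models do not have the hop-by-hop precedences of packets. We know of no earlier network-independent guarantee at speed close to $1$ for packet response times in general networks, and of no earlier polynomial hardness under augmentation.

\subsubsection*{Packet routing}
Leighton, Maggs and Rao \cite{LMR} schedule packets in time proportional to congestion plus dilation, and Srinivasan and Teo \cite{ST} add the choice of paths. Both results concern a single time scale. Andrews et al.\ \cite{AFHLZ} give per-packet delay bounds for sessions with fixed rates. Response time has been studied online on lines \cite{ABC} and trees \cite{IM}. Independent rounding \cite{RT} of a time-expanded program needs capacities of order $\epsilon^{-2}\log N$. The near-optimal deadline algorithms of Tsanikidis and Ghaderi \cite{TG}, for stochastic arrivals, need capacities that grow with the route length.

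\subsubsection*{Borrowed ideas}
Section~\ref{sec:pieces} uses the frames and random delays of \cite{LMR}. Treating rarer failures separately appears in \cite{RaT,OR}, and the hierarchy of jams is in the spirit of G\'acs's decomposition of noise \cite{Gacs}. Certifying an overload by a small subset is an idea from \cite{SSS,HS}. Section~\ref{sec:resp} uses the time-expanded graphs and filtering of \cite{JKR}. Mastrolilli and Svensson \cite{MS} reduced from Khot's coloring theorem to job shops, and Chekuri and Khanna \cite{CK} used cliques to defeat extra capacity.

\medskip
We prove the rounding theorem in \S\ref{sec:round} and apply it in \S\ref{sec:resp}. Hardness is in \S\ref{sec:hard}, and open problems are in \S\ref{sec:open}.

\section{Rounding fractional schedules}\label{sec:round}
\begin{theorem}\label{thm:round}
There are constants $A$ and $u_0$ with the following property. Let $u\ge u_0$ be an integer, and let $x$ be a fractional schedule with all loads at most $u$. A randomized algorithm selects a trajectory $\gamma_f$ for every packet $f$ and builds a schedule of speed $1+1/u$ such that:
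\begin{enumerate}
\item[(a)] $f$ follows the path of $\gamma_f$ and travels only during its window;
\item[(b)] at each moment of $[t,t+1)$, at most $x(e,t)+A\sqrt{u\ln u}$ packets are on $e$;
\item[(c)] $\Pr[\gamma_f=\gamma]\le(1+A\sqrt{\ln u/u})\,x_\gamma$ for every trajectory $\gamma$ of $f$.
\end{enumerate}
For fixed $u$, the expected running time is polynomial in the size of $x$ and the length $W$ of the longest window.
\end{theorem}

After two lemmas, we select trajectories in \S\ref{sec:select}, cut the overloads out in \S\ref{sec:promote}, and schedule the removed pieces in \S\ref{sec:pieces}.

\subsubsection*{Two lemmas}
Consider $n$ independent random variables with finite ranges, and let $1<\lambda\le2$. A \emph{pattern} $S$ prescribes values for $|S|\ge1$ of the variables. Its \emph{weight} is $y(S)=\lambda^{|S|}\Pr[S]$. Given a set of forbidden patterns, the Moser--Tardos algorithm samples all variables and then repeatedly resamples those of a forbidden pattern that occurs.

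\begin{lemma}\label{lem:lll}
Suppose that, for each variable, the forbidden patterns involving it have total weight at most $1-1/\lambda$. Then the algorithm stops after at most $n$ resamplings in expectation. An event $\mathcal E$ that depends on $h$ variables holds at some point of the run with probability at most $\lambda^h\Pr[\mathcal E]$.
\end{lemma}
\begin{proof}
We use the following results. Suppose that numbers $z_S\in(0,1)$ satisfy $\Pr[S]\le z_S\prod(1-z_{S'})$ for every forbidden $S$, where the product is over the other forbidden patterns sharing a variable with $S$. Then the expected number of resamplings is at most $\sum z_S/(1-z_S)$ \cite{MT}. Moreover, $\mathcal E$ ever holds with probability at most $\Pr[\mathcal E]\prod(1-z_{S'})^{-1}$, where the product is over the forbidden patterns sharing a variable with $\mathcal E$ \cite{HSS}.

Take $z_S=y(S)$. The product of $1-z_{S'}$ over the patterns meeting $h$ given variables is at least $\lambda^{-h}$. This gives the hypothesis and the bound for $\mathcal E$. Finally, $\sum z_S/(1-z_S)\le\lambda n(1-1/\lambda)\le n$.
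\end{proof}

The second lemma is the standard random construction of a Tur\'an system.

\begin{lemma}\label{lem:cover}
For $2\le k<K\le Q$, there is a family $\mathcal T_K$ of at most $2K\ln Q\cdot(Q/(K-k))^k$ subsets of $[Q]$, each of size $k$, such that every $K$-subset of $[Q]$ contains one of them.
\end{lemma}
\begin{proof}
A random $k$-set lies in a given $K$-set with probability $p\ge((K-k)/Q)^k$. Draw $\lceil K\ln Q/p\rceil$ of them. Each of the fewer than $Q^K$ sets of size $K$ is missed with probability at most $Q^{-K}$.
\end{proof}

\subsection{Selecting Trajectories}\label{sec:select}
Let $k=\lceil A_0\sqrt{u\ln u}\rceil$ for a large constant $A_0$, and take $u_0$ so large that $3k\le u$. Let $\lambda=1+k/u$. Let $b$ be the least power of two that is at least $(200u)^2$, and let $Q=b^{501}$.

\medskip\noindent{\bf Reformulation}.
Partition the window of each trajectory into maximal dyadic intervals, called \emph{segments}. A window has at most two segments of each length. A segment is \emph{even} if its length lies in $[b^{5^i},b^{5^{i+1}})$ for some even $i\ge0$, and \emph{odd} otherwise. A visit has the class of the segment containing its time. We treat the two classes separately, except that both use the same selected trajectories. From now on, fix a class and let ``visit'' mean a visit of that class.

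Set $B_0=1$. For $\ell\ge1$, set $B_\ell=b^{5^{2\ell}}$ for the even class and $B_\ell=b^{5^{2\ell+1}}$ for the odd class. An \emph{$\ell$-block} is a dyadic interval of length $B_\ell$, and its \emph{children} are the $(\ell-1)$-blocks inside it. Put $\beta_\ell=B_\ell^{1/25}$ and $P_\ell=2u\cdot100^\ell$. For $\ell\ge1$, we have $P_\ell\le b^{\ell/2}$ and $\beta_\ell\ge b^{25^{\ell-1}}$, so
\begin{equation}\label{eq:scales}
B_{\ell+1}=B_\ell^{25},\qquad B_{\ell-1}\le\beta_\ell,\qquad P_\ell^{2^\ell}\le\beta_\ell .
\end{equation}

A trajectory is \emph{long in} a block if its window contains the block, and \emph{short in} it otherwise. If a trajectory is short in an $\ell$-block $I$, then its visits during $I$ lie in segments shorter than $B_\ell$. No segment of our class has length in $[B_\ell^{1/5},B_\ell)$. Summing the possible lengths gives the following gap property.

\begin{quote}
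(G) For $\ell\ge1$, a trajectory makes at most $4\beta_\ell^5$ visits in total during the $\ell$-blocks in which it is short.
\end{quote}

Each packet draws a trajectory from $x$, and an independent uniform \emph{label} in $[Q]$ for each hop. We regard the labels as part of the trajectory. A set of trajectories of distinct packets is then a pattern, with one variable per packet.

\medskip\noindent{\bf Jams}.
Consider a slot $(e,t)$ whose expected number of visits is $\mu\le u$, and let $K=\lceil\mu\rceil+3k\le 2u$. A \emph{$0$-jam} in $[t,t+1)$ is a pattern whose members all visit this slot and that has one of two forms:
\begin{itemize}
\item two members with equal labels at the slot; or
\item $k$ members whose labels at the slot form a set of $\mathcal T_K$.
\end{itemize}
By Lemma~\ref{lem:cover}, any $K$ trajectories of distinct packets that visit the slot contain a $0$-jam.

For $j\ge1$, a \emph{$j$-jam} in a $j$-block $J$ is a union of $100$ patterns with no packet in common, such that each is a $(j-1)$-jam in a child of $J$, and some single edge is visited during $J$ by a member of each. A $j$-jam has at most $P_j$ members, and every member makes a visit during $J$.

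\begin{lemma}\label{lem:weight}
For every $j$-block $J$ and trajectory $\gamma$, the $j$-jams in $J$ that contain $\gamma$ have total weight at most $y(\gamma)B_{j+1}^{-4}$.
\end{lemma}
\begin{proof}
Let $R_j$ be the supremum of this total weight divided by $y(\gamma)$.

For $j=0$, the trajectory visits at most one slot during $J$. The trajectories visiting that slot with a given label have total weight $\lambda\mu/Q$. Using $\lambda\mu\le\mu+k$, $K-k\ge\mu+2k$ and $\mu+2k\le3u$, we get
\[
R_0\le\frac{2u}{Q}+|\mathcal T_K|\Big(\frac{\lambda\mu}{Q}\Big)^{k-1}
\le\frac{2u}{Q}+Q^3\Big(\frac{\mu+k}{\mu+2k}\Big)^{k}
\le\frac{2u}{Q}+Q^3e^{-k^2/3u}.
\]
Since $Q=u^{O(1)}$, a large enough $A_0$ makes this at most $b^{-500}\le B_1^{-4}$.

For $j\ge1$, first choose the child and the $(j-1)$-jam containing $\gamma$. This contributes a factor of at most $B_jR_{j-1}$. There are at most $P_{j-1}B_j$ choices for the common edge. For each of the other $99$ parts, choose a member that visits this edge during $J$, of total weight at most $2uB_j$. Then choose a child and the rest of that part, which contributes at most $B_jR_{j-1}$. Since $2u\le P_{j-1}\le B_j$,
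\[
R_j\le(B_j^3R_{j-1})^{100}\le B_j^{-100}=B_{j+1}^{-4}.\qedhere
\]
\end{proof}

\noindent{\bf Sampling}.
Let $L\ge1$ be least with $B_L>W$. For $1\le\ell\le L$, we forbid every $(\ell-1)$-jam that lies in a child of an $\ell$-block $I$ and has all its members short in $I$. In particular, all $(L-1)$-jams are forbidden. We do this for both classes.

The trajectories of one packet have total weight $\lambda\le2$. By (G) and Lemma~\ref{lem:weight}, the forbidden patterns of one class that involve this packet have total weight at most
\[
2\sum_{\ell\ge1}4\beta_\ell^5B_\ell^{-4}\le\frac1{2b}.
\]
Since $1/b\le1-1/\lambda$, Lemma~\ref{lem:lll} applies to the two classes together. It yields trajectories that contain no forbidden pattern.

To find forbidden patterns efficiently, we list all jams of levels below $L$ in the current sample, together with their blocks. Level $0$ is found by trying all sets of at most $k$ packets. Each later level is found by trying all $100$-tuples from the previous list. The families $\mathcal T_K$ depend only on $u$ and are computed by brute force.

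A trajectory makes visits in at most $W$ blocks of each level. By Lemmas~\ref{lem:lll} and~\ref{lem:weight}, the expected number of list entries that ever occur is therefore at most $nW$. We restart whenever there are more than $2unW$ entries or more than $2un$ resamplings. A run is abandoned with probability at most $1/u$, so the expected time is polynomial for fixed $u$. Lemma~\ref{lem:lll} also gives $\Pr[\gamma_f=\gamma]\le\lambda x_\gamma/(1-1/u)$ for each unlabeled trajectory $\gamma$, which proves~(c).

\subsection{Removing the Jams}\label{sec:promote}
We process the blocks in which visits occur, from level $L-1$ down to level $1$. Each $\ell$-block $I$ receives a set $U(I)$ of selected trajectories that contains no $\ell$-jam in $I$. At level $L-1$, this is the set of all selected trajectories.

To process $I$, start with $U=U(I)$. While $U$ contains an $(\ell-1)$-jam in some child of $I$, \emph{record} that jam, \emph{promote} its members that are long in $I$, and delete those members from $U$. The jam is not forbidden, so at least one member is deleted. At the end, pass $U$ to every child of $I$. This maintains the invariant.

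A trajectory promoted in $I$ has $I$ inside one of its segments, so all its hops during $I$ are of the present class. These hops form a subpath with at most $B_\ell$ edges, which we call a \emph{piece} of $I$. The blocks in which a given trajectory is promoted, over both classes, are disjoint.

The visits that belong to no piece contain no $0$-jam. Hence at most $\mu+3k$ of them use a slot with expected number of visits $\mu$. The next lemma shows that the pieces are sparse.

\begin{lemma}\label{lem:sparse}
Every edge lies on at most $\beta_\ell^{12}$ pieces of an $\ell$-block $I$.
\end{lemma}
\begin{proof}
Write $\beta=\beta_\ell$ and $P=P_\ell$. Fewer than $P$ members of $U(I)$ visit any one slot during $I$. Otherwise we could find $100^\ell$ disjoint $0$-jams at that slot, and grouping them by hundreds, level after level, would give an $\ell$-jam in $I$.

For $j<\ell$, let $M_j$ be the largest number of trajectories that lie in a common $j$-jam with a fixed trajectory $\gamma$. Here we count only jams contained in $U(I)$ and lying in a fixed $j$-block $J\subset I$. Clearly $M_0\le P$. For $j\ge1$, any such trajectory is reached from $\gamma$ by four choices:
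\begin{enumerate}
\item a member of a $(j-1)$-jam containing $\gamma$, in at most $B_jM_{j-1}$ ways;
\item an edge that this member visits during $J$, in at most $B_j$ ways;
\item a trajectory visiting that edge during $J$, in at most $B_jP$ ways;
\item a member of a $(j-1)$-jam containing the latter, in at most $B_jM_{j-1}$ ways.
\end{enumerate}
Thus $PM_j\le B_j^4(PM_{j-1})^2$. Induction gives $PM_j\le P^{2^{j+1}}B_j^5$, and \eqref{eq:scales} then gives $M_{\ell-1}\le\beta^6$.

A trajectory that is long in $I$ belongs to at most one jam recorded for $I$. A short one makes visits in at most $4\beta^5$ children, by (G). Each recorded jam contains a promoted member that belongs to no other recorded jam. Hence a short trajectory belongs to at most $4\beta^5M_{\ell-1}\le4\beta^{11}$ recorded jams.

Suppose that $X$ pieces of $I$ contain the edge $e$. Recorded jams have at most $g=P/100$ members, so at least $X/g$ of them have a member that visits $e$ during $I$. Each meets at most $4g\beta^{11}$ recorded jams, counting itself. We can therefore choose at least $X/(4g^2\beta^{11})$ disjoint ones. Any $100$ of these would form an $\ell$-jam in $I$. It follows that $X<400g^2\beta^{11}\le P^2\beta^{11}\le\beta^{12}$.
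\end{proof}

\subsection{Scheduling the Pieces}\label{sec:pieces}
Let $\delta$ be the power of two in $(1/(2u),1/u]$. Divide time into \emph{ticks} of length $1/(1+\delta)$. Each $1$-block consists of exactly $(1+\delta)B_1$ ticks.

\begin{lemma}\label{lem:pieces}
The pieces of one class can be scheduled inside their blocks at speed $1+\delta$, with at most three of them on any edge at any moment.
\end{lemma}
\begin{proof}
Let $h_0=1$, and let $h_\ell=(1+\delta2^{-\ell})B_\ell$ for $\ell\ge1$. In this proof, the children of a $1$-block are its ticks. We go down the levels. When we reach an $\ell$-block $I$, it holds its own pieces and some subpaths handed down by its parent. We maintain that each has at most $h_\ell$ edges, and that each edge lies on at most three of the subpaths handed down. With $\beta=\beta_\ell$, Lemma~\ref{lem:sparse} shows that each edge lies on at most $2\beta^{12}$ paths of $I$ in all.

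Let $I$ have $m$ children, and set $M=\delta2^{-\ell-1}B_\ell/B_{\ell-1}$. By \eqref{eq:scales}, $\beta\ge P_\ell\ge2^{\ell+3}/\delta$. Hence $M$ is an integer and $M\ge4\beta^{23}$.

We claim that $h_{\ell-1}(m-M)\ge h_\ell$. For $\ell=1$, this reads $1+3\delta/4\ge1+\delta/2$. For $\ell\ge2$, it reads $(1+2z)(1-z/2)\ge1+z$ with $z=\delta2^{-\ell}\le1/2$. So each path can be cut into at most $m-M$ consecutive subpaths of at most $h_{\ell-1}$ edges each.

Give each path an independent uniform delay $d\in\{0,\dots,M-1\}$, and hand its $i$th subpath to the $(i+d)$th child. Forbid every choice of delays for four paths that sends a common edge to the same child. Paths are simple, so at most one delay sends a given edge of a given path to a given child. With $\lambda=2$, the forbidden patterns involving one path have total weight at most
\[
2h_\ell\Big(\frac{4\beta^{12}}{M}\Big)^3\le4\beta^{25}\beta^{-33}\le\frac12 .
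\]
There are polynomially many such patterns, and Lemma~\ref{lem:lll} finds delays that avoid them. This maintains the invariant. At the last level, each subpath is a single edge, which is crossed during its tick.
\end{proof}

To finish the proof of Theorem~\ref{thm:round}, start each hop that belongs to no piece at the time given by its trajectory. Schedule the pieces by Lemma~\ref{lem:pieces}. Every piece stays in its block, and that block lies in the packet's window. Hence the hops of each packet stay in order, and (a) holds. Summing over the two classes, at most $x(e,t)+6k+6$ packets are on $e$ at any moment of $[t,t+1)$. This proves (b).\qed

\section{Response time on wide links}\label{sec:resp}
Fix a rational $\epsilon\in(0,1]$. Let $c_0(\epsilon)=\lceil A_1\epsilon^{-2}\ln(2/\epsilon)\rceil$ for a sufficiently large absolute constant $A_1$.

\begin{theorem}\label{thm:resp}
Suppose that every capacity is at least $c_0(\epsilon)$. Whether or not paths are given, a randomized algorithm finds a schedule of speed $1+\epsilon$ and cost at most $(7/\epsilon)\OPT$. If every coflow is a single packet, it can instead achieve expected cost at most $(1+\epsilon)\OPT+2\sum_i\omega_i$. For fixed $\epsilon$, the expected running time is polynomial.
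\end{theorem}

\noindent{\bf Reformulation}.
We first pay for the extra capacity in Theorem~\ref{thm:round} with speed.

\begin{lemma}\label{lem:wide}
Suppose that $c(e)\ge c_0(\epsilon)$ and $x(e,t)\le(1+\epsilon/4)c(e)$ for all $e$ and $t$. Then we can select trajectories, each $\gamma$ with probability at most $(1+\epsilon)x_\gamma$, and build a schedule of speed $1+\epsilon$ within the original capacities. Every packet follows the path of its trajectory and arrives at most two time units after the window ends.
\end{lemma}
\begin{proof}
Let $\sigma=1+\epsilon/2$, and use a clock whose steps have length $1/\sigma$. For each trajectory, draw one $\xi$ uniformly from $[0,\sigma)$, and move its hop at time $t$ to step $\lfloor\sigma t+\xi\rfloor+1$. The hops stay in order, none moves earlier, and the arrival is delayed by at most $2$. The intervals $[\sigma t,\sigma t+\sigma)$ tile the line. Hence the load of $e$ in any new step is at most $(1+\epsilon/4)c(e)/\sigma\le(1-\epsilon/6)c(e)$.

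Write $c_0=c_0(\epsilon)$. No load exceeds $n$, so we may assume from the start that $c(e)\le\max(n,c_0)$. Split each edge into parallel edges with integer capacities in $[c_0,2c_0)$. Send each hop to one of them with probability proportional to its capacity. Using one more uniform variable for all hops of a trajectory keeps the support polynomial. We remember the origin of each new trajectory.

Apply Theorem~\ref{thm:round} with $u=2c_0$. By the choice of $A_1$, we have $u\ge u_0$, $A\sqrt{u\ln u}\le\epsilon c_0/6$ and $\sigma(1+1/u)\le1+\epsilon$. The bounds on capacity, speed and probability follow.
\end{proof}

In particular, the lemma converts any fractional solution of a deadline problem on such a network into a schedule in which no packet is more than two units late.

\medskip\noindent{\bf The linear program}.
Some optimal schedule delivers every packet within $n|V|$ steps of its release. To see this, take an optimal schedule on simple paths. Whenever a released packet is undelivered and no packet moves, advance that packet's next hop to the idle step. This never increases the cost, and there are fewer than $n|V|$ hops in total.

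For each packet, send one unit of flow through the time-expanded network \cite{FF} over these $n|V|$ steps. If the packet's path is given, restrict the flow to that path. Let $a_{f,t}$ be the amount of the flow of $f$ that arrives after time $t$. The program is
\begin{align*}
\text{Minimize}\quad&\sum_i\omega_i\sum_{t=r_i}^{r_i+n|V|}z_{i,t}&&\text{subject to}\\
&x(e,t)\le c(e)&&\forall\, e,t,\\
&z_{i,t}\ge a_{f,t}&&\forall\, i,t\text{ and }f\in F_i.
\end{align*}
It has polynomial size, and its value is at most $\OPT$. Decompose an optimal solution into paths, and replace cycles of $G$ by waiting. This gives a fractional schedule without increasing any load or arrival time.

\medskip\noindent{\bf Rounding}.
Let $d_i$ be the first $t\ge r_i$ at which $a_{f,t}\le\epsilon/5$ for all $f\in F_i$. Then $d_i-r_i\le(5/\epsilon)\sum_tz_{i,t}$. Condition each packet of $F_i$ on arriving by time $d_i$. The loads grow by a factor of at most $1/(1-\epsilon/5)\le1+\epsilon/4$, so Lemma~\ref{lem:wide} gives $C_i\le d_i+2$. Every response time in the optimum is at least $1$. The cost is therefore at most $(5/\epsilon+2)\OPT\le(7/\epsilon)\OPT$.

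For single-packet coflows, apply Lemma~\ref{lem:wide} without conditioning. The value of the program is at least the expected cost of the fractional schedule, so the bound on selection probabilities gives the second claim.\qed

\section{Hardness}\label{sec:hard}
\begin{theorem}\label{thm:hard}
The following hold with given paths and single-packet coflows.
\begin{enumerate}
\item[(a)] There is an $\eta>0$ such that, for every odd $c$, it is NP-hard to find a schedule of speed $1+\eta/c$ and cost at most $N^{\eta/c}\OPT$ on networks in which every edge has capacity $c$.
\item[(b)] For every integer $\kappa\ge1$, there is a $\delta>0$ such that it is NP-hard to find a schedule of speed $1+\delta$, capacity $\kappa$ and cost at most $N^{\delta}\OPT$, where $\OPT$ is computed with unit capacities.
\end{enumerate}
\end{theorem}

Both parts follow from one reduction, given in \S\ref{sec:reduction}. We supply its inputs in \S\ref{sec:inputs}.

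\subsection{From Colorings to Schedules}\label{sec:reduction}
Fix integers $r,q\ge2$, $a\ge0$ and $\kappa,D\ge1$, and a number $\theta\in(0,1/2]$. Put $\rho=a+1/q$. The input is an $r$-uniform hypergraph on a large vertex set $U$, whose hyperedges are partitioned into matchings $\mathcal M_0,\dots,\mathcal M_{D-1}$.

The hypergraph is \emph{colorable} if some map $\chi:U\to\{0,\dots,q-1\}$ is injective on every hyperedge. It is \emph{blocked} if every $g\in\{0,\dots,\kappa\}^U$ that has sum at most $\kappa$ on every hyperedge satisfies $\sum_vg_v\le(1-\theta)\rho|U|$.

\begin{lemma}\label{lem:reduction}
Let $L=\lfloor32\kappa/(\theta\rho)\rfloor+1$. In polynomial time, we can build an instance of size $|U|^{O(L)}$, with given paths and single-packet coflows, that has the following properties.
\begin{enumerate}
\item If the hypergraph is colorable, then some schedule of speed $1$ and capacity $ra+1$ has cost at most $L(\lceil8/\theta\rceil D+2)$.
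\item If it is blocked, then every schedule of speed $s=1+\theta/(16D)$ and capacity $\kappa$ has cost more than $\theta|U|/16$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z=q|U|$. For \emph{levels} $0\le j<L$, set
\[
w=2Z^{2L},\quad T=\lceil8/\theta\rceil Z^L,\quad m_j=Z^{j+1}-Z^j,\quad R_j=\lceil8/\theta\rceil Z^jw .
\]
Since $U$ is large, $w\le R_jD\le Z^Lw$. \emph{Epoch} $\nu$ is the time interval $[\nu w,(\nu+1)w)$. We allow negative release times, since shifting all times does not change the cost.

\medskip\noindent{\bf The instance}.
The nodes are consecutive integers. The edges of \emph{stage} $i$ are parallel edges from $i$ to $i+1$, distinguished by their names.

There is a \emph{stream} $(j,o,v)$ for every level $j$, offset $0\le o<m_j$ and vertex $v\in U$. For each integer \emph{phase} $\tau\in[0,Tw)$, the stream has $a$ ordinary packets, and one extra packet if $q$ divides $\tau$. Level $j$ thus has $N_j=|U|m_j\rho Tw$ packets. Each gets weight $1/(N_jZ^jw)$.

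Consider a packet of stream $(j,o,v)$ with phase $\tau$, and let $\nu=\lfloor\tau/w\rfloor$. It is released at node $-R_jD$ at time $\tau-R_jD$, and its destination is node $w$. Its path has two parts.
\begin{itemize}
\item \emph{The filter.} In a stage $i<0$, it uses the edge named $(j,o,h)$, where $h$ is the hyperedge of $\mathcal M_{i\bmod D}$ containing $v$. If there is none, it uses the edge named $(j,o,v)$. These stages form $R_j$ \emph{rounds} of $D$ consecutive stages.
\item \emph{The trap.} In a stage $0\le i<w$, it uses the edge named $(v,\phi)$, where
\[
\phi=\nu+Z^j+\big((o+i)\bmod m_j\big)\in[0,2T).
\]
\end{itemize}
The instance has size $|U|^{O(L)}$, with an absolute constant in the exponent.

\medskip\noindent{\bf The colorable case}.
Let $\tau'=\tau$ for ordinary packets and $\tau'=\tau+\chi(v)$ for extra packets. Since $q$ divides $w$, the times $\tau$ and $\tau'$ lie in the same epoch. Let each packet cross stage $i$ at time $\tau'+i$.

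A filter edge then carries at most $ra$ ordinary packets and one extra packet at a time. On a trap edge, the time determines $\tau'$ and hence $\nu$, and then $\phi-\nu$ determines $j$ and $o$. So only one stream uses the edge at a time, with at most $a+1$ packets. A packet of level $j$ has response time at most $R_jD+w+q\le(\lceil8/\theta\rceil D+2)Z^jw$, which proves the first claim.

\medskip\noindent{\bf The filter delays many packets}.
Suppose that the hypergraph is blocked and that some schedule of speed $s$ and capacity $\kappa$ costs at most $\theta Z/16$. Call a packet of level $j$ \emph{timely} if it arrives by time $(\nu+Z^{j+1})w$. It is released before time $\nu w$, so a packet that is not timely costs more than $Z/N_j$. Hence at least $(1-\theta/16)N_j$ packets of level $j$ are timely.

Fix a level $j$ and a round that starts with stage $i_0$. For a packet, let $t_i$ be the time at which it starts stage $i$. Its \emph{wait} in the round is $\psi=t_{i_0+D}-t_{i_0}-D/s\ge0$. Its \emph{core} is the possibly empty interval $[t_{i_0}+\psi,\,t_{i_0}+1/s)$, whose length is at least $1/s-\min(\psi,1)$.

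For each stage $i$ of the round, $t_i-(i-i_0)/s$ lies in $[t_{i_0},t_{i_0}+\psi]$. So if $t$ lies in the core, the packet is on its edge of stage $i$ at time $t+(i-i_0)/s$.

Fix $o$ and $t$, and let $g_v$ count the timely packets of stream $(j,o,v)$ whose core contains $t$. The capacity bound shows that $g_v\le\kappa$ and that $g$ has sum at most $\kappa$ on each hyperedge. Since the hypergraph is blocked, $\sum_vg_v\le(1-\theta)\rho|U|$.

All these cores lie between $-R_jD$ and $(T+Z^L)w$, an interval of length at most $(1+\theta/4)Tw$. Integrating over $t$ and summing over $o$ gives
\[
\sum_{\text{timely}}\big(1/s-\min(\psi,1)\big)\le(1-\theta)(1+\theta/4)N_j\le(1-3\theta/4)N_j .
\]
Since $1/s\ge1-\theta/16$, it follows that $\sum_{\text{timely}}\min(\psi,1)\ge\theta N_j/2$.

This holds in every round. Averaging over the rounds, at least $\theta N_j/4$ timely packets have mean wait at least $\theta/4$. Call them \emph{trapped}. A trapped packet enters the trap at time
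\[
t_0\ge\tau-R_jD+R_jD/s+\theta R_j/4\ge\tau+3\theta R_j/16\ge(\nu+Z^j)w .
\]
It is also timely. Hence it starts all its trap stages during the $m_j$ epochs $\nu+Z^j,\dots,\nu+Z^{j+1}-1$.

\medskip\noindent{\bf The trap overflows}.
A \emph{hit} is a crossing of a trap edge $(v,\phi)$ that starts during epoch $\phi$. Divide the trap into runs of $m_j$ consecutive stages. A trapped packet of level $j$ changes epoch at most $m_j-1$ times in the trap. So at least $w/m_j-m_j\ge w/(2m_j)$ complete runs have all their starting times in a single epoch. During such a run, $\phi$ takes each of the $m_j$ values $\nu+Z^j,\dots,\nu+Z^{j+1}-1$, so the run contains a hit.

Each level therefore produces at least
\[
\frac{\theta N_j}{4}\cdot\frac{w}{2m_j}=\frac{\theta\rho}{8}\,|U|Tw^2
\]
hits. On the other hand, there are at most $2|U|Tw$ trap edges. At most $\kappa$ crossings of an edge start in any half-open interval of length $1/s$, and $s\le2$. So each edge has at most $2\kappa w$ hits. This gives $L\theta\rho/8\le4\kappa$, contrary to the choice of $L$. The second claim follows because $Z\ge|U|$.
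\end{proof}

The gap in Lemma~\ref{lem:reduction} is $\Omega(|U|)=N^{\Omega(1/L)}$. It remains to show that colorable and blocked inputs are hard to distinguish.

\subsection{Hard Inputs}\label{sec:inputs}
We use Khot's theorem in the form applied by Mastrolilli and Svensson \cite{MS}.

\begin{theorem}[\cite{Khot}]\label{thm:khot}
For every sufficiently large constant $p$, there is a constant $\Delta$ such that the following two cases are NP-hard to distinguish for graphs $\Gamma$ of maximum degree $\Delta$. Either $\Gamma$ is $p$-colorable, or every independent set contains at most a fraction $\alpha_0=p^{-(\log p)/25}$ of the vertices.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Fix $q=p$ with $\alpha_0\le1/(2q)$. Take two copies of $\Gamma$, and join corresponding vertices by a perfect matching. The resulting graph, on vertex set $U$, splits into $D\le2\Delta+1$ matchings. Set $r=2$, $\kappa=c=2a+1$ and $\theta=1/(2q\rho)$.

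If $\Gamma$ is $q$-colorable, so is the new graph: shift the colors of the second copy cyclically. In the other case, its independent sets have size at most $|U|/(2q)$. Let $g$ be an integer vector with sum at most $2a+1$ on every edge. Then $S=\{v:g_v>a\}$ is independent. An edge of the perfect matching has sum at most $2a$ unless it meets $S$. Therefore
\[
\sum_vg_v\le a|U|+|S|\le\Big(a+\frac1{2q}\Big)|U|=(1-\theta)\rho|U|,
\]
and the graph is blocked.

The numbers $q$ and $D$ are absolute constants. Hence $\theta/(16D)=\Omega(1/c)$ and $L=O(c)$, and Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
We build $2^i$-uniform hypergraphs $H_i$ of bounded degree, on vertex sets $U_i$, with two properties. If $\Gamma$ is $p$-colorable, then $H_i$ is colorable with $p^i$ colors. In the other case, every vertex set of density at least $\alpha_i=(2^{i+1}-2)\alpha_0$ contains a hyperedge. We start with $H_1=\Gamma$.

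Given $H_i$, with degree bound $\Delta_i$, place an explicit constant-degree expander on its set of hyperedges. Choose the expander so that any two sets of density at least $\alpha_i/(2^i\Delta_i)$ are joined by an edge; the expander mixing lemma allows this \cite{HLW}. Let $U_{i+1}=U_1\times U_i$. For each edge $vv'$ of $\Gamma$ and each ordered pair $(h,h')$ that is adjacent in the expander, include the hyperedge
\[
(\{v\}\times h)\cup(\{v'\}\times h').
\]
The degree remains bounded, and pairing the colors of the two coordinates gives the first property.

For the second property, let $S\subseteq U_{i+1}$ have density at least $\alpha_{i+1}=2\alpha_i+2\alpha_0$. At least a $2\alpha_0$ fraction of the vertices $v\in U_1$ have a fiber $\{z:(v,z)\in S\}$ of density at least $2\alpha_i$. Two such vertices are adjacent in $\Gamma$. Removing hyperedges greedily shows that each of their fibers contains at least $\alpha_i|U_i|/2^i$ hyperedges of $H_i$. This is at least an $\alpha_i/(2^i\Delta_i)$ fraction of all hyperedges. The expander joins the two collections, so $S$ contains a hyperedge of $H_{i+1}$.

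Fix $i$ with $r=2^i>\kappa$. Then choose $p$ so large that $\alpha_i\le1/(2\kappa p^i)$. Set $U=U_i$, $q=p^i$, $a=0$ and $\theta=1/2$. The bounded degree lets us split the hyperedges into a constant number of matchings.

If $g\in\{0,\dots,\kappa\}^U$ has sum at most $\kappa$ on each hyperedge, then its support contains no hyperedge. In the second case of Theorem~\ref{thm:khot}, this gives $\sum_vg_v\le\kappa\alpha_i|U|\le|U|/(2q)$. So $H_i$ is blocked, and Lemma~\ref{lem:reduction} applies with $ra+1=1$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:open}
For packet-based coflows with given paths and large capacities $c$, we have located the speed needed to approximate total weighted response time at $1+c^{-\Theta(1)}$, assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$. The exponent lies between $1/2$ and $1$, and we do not know its value.

Our algorithm also chooses paths, but our lower bounds need them to be given. It would be interesting to extend the lower bounds to free routing. The constants and the degree of the running time in Theorem~\ref{thm:round} are large, so a practical version is another goal. We have not treated bounded buffers, online arrivals, or circuit-based coflows.

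\end{document}
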